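# The Thinnest Bellman Cones: One Policy in a Designed Two-Action MDP Identifies Linear Rewards to Width Θ(2^(−|S|/(d−1)))

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal inverse reinforcement learning (IRL) can certify that a calibrated set contains a demonstrator's reward once it has a bound η on the width of the cone of rewards explaining a policy. Without further information it uses η = 2, which makes its prescription vacuous. We ask how small η can be when one known MDP is fixed in advance and each demonstrator is observed once. For any state features affinely spanning $\mathbb R^d$, $d\ge2$, on $n\ge 6d-2$ states, we construct two-action dynamics under which every cone has width at most $2^{11}\cdot2^{-n/(d-1)}$. No two-action MDP with $n$ states and $d$ behaviorally independent features goes below $\frac14\cdot 2^{-n/(d-1)}$. With $m$ actions, the best asymptotic rate is $\frac12\log_2m$ bits of reward per state, plus between one half and one bit. If demonstrators have mean normalized regret $\varepsilon\le\frac12$, the best width tends to exactly $4\sqrt{\varepsilon(1-\varepsilon)}$ as $n$ grows, and the same dynamics attain this for all ε at once. The upper bounds require choosing the kernel and the initial state. The lower bounds hold for arbitrary dynamics.

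## 1 Introduction

An optimal policy determines a cone of rewards. A recent paper [CIRL] shows what this costs conformal inverse optimization [Lin et al., 2024] when it is applied to IRL. Calibration gives a radius $q_\gamma$ whose ball meets a new demonstrator's cone. To contain the demonstrator's reward, the radius is enlarged to $\min\{2,2q_\gamma+\eta\}$, where η bounds the cone's width. At radius 1 or more, the robust policy cannot guarantee any improvement on its reference.

The only bound valid in every MDP is η = 2, and [CIRL] points to side information, several environments, or active comparisons for anything smaller. But the MDP is known, and it has a largest cone width of its own. We determine how small that width can be (Table 1).

**Table 1.** Limits of the width certificate with $d$ features. The construction uses state features and designed dynamics. "Bits per state" is $(d-1)\log_2(1/\eta)/n$.

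| Quantity | Our construction | Limit for every MDP |
|---|---|---|
| States for width η, two actions | $(d-1)(\log_2\frac1\eta+11)$ | at least $(d-1)(\log_2\frac1\eta-2)$ |
| Bits per state as $\eta\to0$, $m$ actions | $\frac12\log_2m+\frac12$ | at most $\frac12\log_2m+1$ |
| Width at mean regret ε, as $n\to\infty$ | $4\sqrt{\varepsilon(1-\varepsilon)}$ | at least $4\sqrt{\varepsilon(1-\varepsilon)}$ |

**One environment is enough.** Exponential accuracy usually comes from binary search, where each question depends on earlier answers. A fixed MDP cannot react to the demonstrator, but the demonstrator's own dynamic programming can carry out the search. The options at one state are worth whatever the decisions at later states make them worth. We arrange these dependencies so that the achievable feature expectations form an almost perfect ellipsoid, and then every cone is thin. At the largest size used in the experiments of [CIRL], 36 states and five features, we get η ≤ 1/8 with two actions and η ≤ 1/32 with four.

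**Large action sets reveal only half their bits.** There are $m^n$ policies, so one might expect $\log_2m$ bits per state. For two actions this is right. For large $m$ it is wrong by a factor of two, because optimal policies correspond to faces of one polyhedron with few facets.

The results concern what an environment can reveal. They do not say that naturally occurring MDPs have thin cones.

## 2 Related work

The cone description is due to Ng and Russell [2000]. The width we study is that of [CIRL], whose span geometry is close to STARC [Skalse et al., 2024].

The closest identification results also design dynamics. Amin and Singh [2016] recover an unrestricted state reward to accuracy η from $O(\log(n/\eta))$ adaptively chosen environments. We borrow their use of lotteries over absorbing states. Kleine Büning et al. [2022] show that ideal reward-learning environments exist, but the environment depends on the reward to be learned. Cao et al. [2021] obtain identification from entropy-regularized policies, whose action probabilities are real-valued observations. Here one environment must serve all rewards, and the observation is one deterministic policy.

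The construction adapts the polyhedral approximation of the Euclidean ball by Ben-Tal and Nemirovski [2001], which combines a tree of planar norms with repeated folding. Their reflections use negative coefficients, which transition probabilities cannot supply. Our fold is monotone, and for two actions it reduces to Archimedes' polygon doubling. Folding is also the standard source of exponentially many regions in deep networks [Montúfar et al., 2014, 2022], and monotone maxout networks approximate quadratics at an exponential rate [Hundrieser et al., 2026].

The lower bounds use a volume comparison, Seidel's [1995] proof of the asymptotic upper bound theorem for polytopes, and Nordlander's [1960] inequality. We know of no earlier matching bounds on the cone width attainable in a single MDP.

## 3 Setup

We follow the notation of [CIRL]. An MDP $M=(S,A,P,\rho_0,\beta,\phi)$ has $n=|S|$ states, $m=|A|\ge2$ actions, discount $\beta<1$, and rewards $\phi(s,a)^\top\theta$ with $\theta\in\mathbb R^d$, $d\ge2$. We speak of *state features* when φ does not depend on $a$.

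Write $V_\theta(\mu)$ for the expected discounted return of an occupancy measure μ, and put

$$h(\theta):=\max_\mu V_\theta(\mu),\qquad \|\theta\|_D:=h(\theta)+h(-\theta),\qquad \mathrm{Reg}_\theta(\mu):=h(\theta)-V_\theta(\mu).$$

Call $M$ *nondegenerate* if the span seminorm $\|\cdot\|_D$ is a norm. This is what we mean by $d$ behaviorally independent features. For a degenerate MDP, our lower bounds apply after restricting θ to a complement of the null space, with $d$ reduced accordingly.

The Bellman cone $K(\pi)$ is the set of θ for which the deterministic policy π is optimal at every state. Let $\theta^\circ=\theta/\|\theta\|_D$ and $F^\circ(\pi)=\{u\in K(\pi):\|u\|_D=1\}$. The *width* of $M$ is

$$\eta(M):=\max_\pi\ \max_{u,v\in F^\circ(\pi)}\|u-v\|_D .$$

This is the smallest constant for which Assumption 2 of [CIRL] holds for every population of nonnull rewards in $M$.

For approximately optimal demonstrators and $\varepsilon\in[0,\frac12]$, define

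$$\eta_\varepsilon(M):=\max\big\{\|u-v\|_D:\ \|u\|_D=\|v\|_D=1,\ \ \mathrm{Reg}_u(\mu)+\mathrm{Reg}_v(\mu)\le2\varepsilon\text{ for some }\mu\big\}.$$

It measures how far apart two demonstrators can be when they behave identically with mean regret at most ε. Requiring regret at most ε from each gives a quantity between $\eta_{\varepsilon/2}$ and $\eta_\varepsilon$. Also $\eta(M)\le\eta_0(M)$, since $\eta_0$ asks for optimality only from $\rho_0$.

## 4 An MDP whose cones are all thin

### 4.1 A circuit that dynamics can evaluate

A *monotone circuit* with $L$ gates is a sequence of functions on $\mathbb R^d$,

$$g_j(\theta)=\max_{1\le a\le m}\Big\{b_{ja}^\top\theta+\sum_{i<j}c_{jai}\,g_i(\theta)\Big\},\qquad c_{jai}\ge0,\quad j=1,\dots,L.$$

Its output is $g_L$. A gate with fewer than $m$ terms repeats one of them.

**Lemma 1 (One state per gate).** *Let the state features affinely span $\mathbb R^d$, let $\beta\in(0,1)$, and let $n\ge L+d+1$. For any monotone circuit with $L$ gates, there are a kernel and an initial state such that $h(\theta)=z^\top\theta+\kappa\,g_L(\theta)$ for all θ, for some $z\in\mathbb R^d$ and $\kappa>0$.*

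Each gate state earns its own reward, which we do not control. A lottery over $d+1$ absorbing states cancels that reward wherever the gate is used.

### 4.2 Folding without subtraction

**Proposition 1 (A round norm).** *For every integer $k\ge1$, there is a monotone circuit with at most $2(d-1)(k+1)+d+1$ gates whose output $g$ is even and satisfies*

$$g(\theta)\le\|\theta\|_2\le\sqrt{1+(2m)^{-2k}}\;g(\theta).$$

The basic step (Lemma 2, Appendix A) uses two gates to shrink a planar angle by a factor $2m$. It is applied about $k$ times to each of the $d-1$ angles that describe a direction in $\mathbb R^d$.

### 4.3 From a round norm to thin cones

**Theorem 1 (Thin cones for any state features).** *Let the state features affinely span $\mathbb R^d$, let $\beta\in(0,1)$, and let $k\ge1$ be an integer with $n\ge2(d-1)(k+2)+4$. There are an $m$-action kernel and an initial state such that $M$ is nondegenerate and, for all $\varepsilon\in[0,\frac12]$,*

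$$\eta_\varepsilon(M)\le2\sqrt{(2m)^{-2k}+4\varepsilon(1-\varepsilon)}.$$

*In particular, $\eta(M)\le2(2m)^{-k}$.*

Two unit rewards that share a nearly optimal policy have a sum of norm nearly 2. In an almost Euclidean norm, this forces them to be close. Taking $n=36$, $d=5$ and $k=2$ gives the numbers in §1.

The construction can also serve as a calibration environment for a deployment MDP that we do not control.

**Corollary 1 (One extra kernel).** *Under the hypotheses of Theorem 1, let $\|\cdot\|'$ be any seminorm on $\mathbb R^d$, such as the span seminorm of a deployment MDP. There is one $m$-action kernel in which any $u,v$ with a common optimal policy and $\|u\|',\|v\|'>0$ satisfy*

$$\Big\|\frac{u}{\|u\|'}-\frac{v}{\|v\|'}\Big\|'\le4\sqrt d\,(2m)^{-k}.$$

### 4.4 What the width costs calibration

Fix a unit-span center $\bar\theta$ and $N$ i.i.d. calibration demonstrators, each acting optimally for a nonzero reward $\hat\theta_i$. Assume $\tau:=\lceil\gamma(N+1)\rceil\le N$. Let $R_{\rm or}$ be the τ-th smallest of the distances $\|\hat\theta_i^\circ-\bar\theta\|_D$. It is the conformal radius of an oracle that sees the rewards.

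Call a radius $R$ *valid* if $\Pr[\|\hat\theta_{\rm new}^\circ-\bar\theta\|_D\le R]\ge\gamma$ for every population.

**Proposition 2 (Width is the excess radius).** *Let $M$ be nondegenerate and $\eta\ge\eta(M)$.*

*(a) Choose any $u_i\in F^\circ(\pi_i)$, and let $R$ be η plus the τ-th smallest $\|u_i-\bar\theta\|_D$. Then $R$ is valid and $R\le R_{\rm or}+2\eta$.*

*(b) For any valid rule that sees only the center and the policies, there are a center and a population for which $R\ge R_{\rm or}+\eta(M)$ with probability at least γ.*

A point $u_i$ can be found by maximizing each $\pm\theta_j$ over $K(\pi_i)\cap[-1,1]^d$, which takes $2d$ linear programs. In the MDP of Theorem 1, calibration therefore comes within $4(2m)^{-k}$ of the oracle. Part (b) shows that the lower bounds below constrain every valid rule, not only the rule of [CIRL].

## 5 What no MDP can do

### 5.1 Counting cones

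Call $M$ *$H$-stage* if $S$ splits into $S_0,\dots,S_H$ with two properties. States in $S_0$ are absorbing and have action-independent features. Every transition from $S_j$, $j\ge1$, enters $S_0\cup\dots\cup S_{j-1}$.

**Theorem 2 (Width lower bounds).** *Let $M$ be nondegenerate, with arbitrary state–action features, and put $p=d-1$. Then*

$$\text{(a)}\quad\eta(M)\ge\tfrac14\,m^{-n/p},\qquad\qquad \text{(b)}\quad\eta(M)\ge\frac{(4m)^{-n/(2p)}}{522\,\sqrt m\,(1+n/p)}.$$

*If $M$ is $H$-stage, then also*

$$\text{(c)}\quad\eta(M)\ge\frac14\left(2e\Big(1+\frac{n\binom m2}{pH}\Big)\right)^{-H}.$$

The proof works for any norm on $\mathbb R^d$. So for two actions and a nondegenerate deployment MDP, Corollary 1 is optimal up to a factor $O(\sqrt d)$.

**Corollary 2 (The optimal certificate).** *Let $n^*(\eta)$ be the least number of states of a nondegenerate MDP with $m$ actions, $d$ features and width at most $\eta\le1$.*

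*(a) For $m=2$,*

$$(d-1)\big(\log_2\tfrac1\eta-2\big)\le n^*(\eta)\le(d-1)\big(\log_2\tfrac1\eta+11\big).$$

*For each $n\ge6d-2$, the infimum of the width over such $n$-state MDPs lies between $\frac14\cdot2^{-n/(d-1)}$ and $2^{11}\cdot2^{-n/(d-1)}$.*

*(b) For fixed $m$ and $d$, as $\eta\to0$,*

$$\tfrac12\log_2m+\tfrac12-o(1)\le\frac{(d-1)\log_2(1/\eta)}{n^*(\eta)}\le\tfrac12\log_2m+1+o(1).$$

Sequential structure is essential to these rates. By Theorem 2(c), a one-stage MDP with two actions needs $n\ge(d-1)\big(\frac1{8e\eta}-1\big)$ states, which is exponentially more in $\log(1/\eta)$.

### 5.2 Approximate optimality

**Theorem 3 (The square-root floor).** *Every nondegenerate MDP with $d\ge2$ satisfies $\eta_\varepsilon(M)\ge4\sqrt{\varepsilon(1-\varepsilon)}$ for all $\varepsilon\in[0,\frac12]$.*

Theorem 1 exceeds this floor by at most $2(2m)^{-k}$, simultaneously for all ε. With two actions, $O(d\log(1/\varepsilon))$ states bring the width within a constant factor of the floor, and further states cannot take it lower.

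## 6 Discussion

When the state space is large relative to the feature dimension and the dynamics can be chosen, the width term in conformal IRL can be made exponentially small. This needs neither repeated observations nor queries, and for two actions the width is optimal up to an absolute constant.

The guarantees use the unit-span normalization of [CIRL]. Transition probabilities in the construction, and the span relative to the raw rewards, can be very small. A demonstrator with fixed absolute error, or one observed through a few trajectories, needs a separate analysis.

Three gaps remain. For $m\ge3$, the bounds on bits per state differ by at most half a bit. We have not matched the $H$-stage bound by a construction. Finally, Theorem 1 needs $n\ge6d-2$, so it does not cover unrestricted state rewards.

## A Deferred constructions

Say that a pair $(X,Y)$ has *radius $r\ge0$ and aperture $w$* if $X=r\cos t$ and $Y=r\cos(w-t)$ for some $t\in[0,w]$.

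**Lemma 2 (Monotone fold).** *Let $0<w\le\pi/2$ and $\delta=w/(2m)$. Two gates, together with nonnegative linear combinations, turn every pair of radius $r$ and aperture $w$ into a pair of radius $r$ and aperture δ. The coefficients depend only on $w$ and $m$.*

*Proof.* Put $x=r(\cos t,\sin t)$ and $u_i=(\cos i\delta,\sin i\delta)$ for $0\le i\le2m$. Then $X=\langle x,u_0\rangle$ and $Y=\langle x,u_{2m}\rangle$. Let Γ be the cone generated by $u_0$ and $u_{2m}$. For each $q\in\Gamma$, the quantity $\langle x,q\rangle$ is a fixed nonnegative combination of $X$ and $Y$.

Define

$$X'=\max_{i\text{ even}}\langle x,u_i\rangle,\qquad Y'=\max_{i\text{ odd}}\langle x,u_i\rangle.$$

If $t'\in[0,\delta]$ is the distance from $t$ to the nearest even multiple of δ, then $X'=r\cos t'$ and $Y'=r\cos(\delta-t')$. So $(X',Y')$ is the required pair. However, $X'$ has $m+1$ terms. We make one gate compute $Y'$ and also absorb two of those terms.

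For odd $i$, set

$$q_i=\lambda u_i-c\,u_m,\qquad \lambda=\frac{\sin m\delta}{\sin(m-1)\delta},\qquad c=\frac{\sin\delta}{\sin(m-1)\delta}.$$

Rotate coordinates so that $u_m=(1,0)$. Then $q_i=(\lambda\cos\psi-c,\ \lambda\sin\psi)$, where $\psi=(i-m)\delta$ and $|\psi|\le(m-1)\delta$. At the two extremes this is $(\cos m\delta,\pm\sin m\delta)$, so $q_1=u_0$ and $q_{2m-1}=u_{2m}$. Every $q_i$ has first coordinate at least $\cos m\delta$ and second coordinate at most $\sin m\delta$ in absolute value. Hence $q_i\in\Gamma$.

Other odd indices exist only when $m\ge3$, and they have $|\psi|\le(m-3)\delta$. For them,

$$1-\|q_i\|_2^2=2\lambda c\,\big[\cos\psi-\cos(m-1)\delta\big]\ge4\lambda c\,\sin\big((m-2)\delta\big)\sin\delta=4(1-c^2)\sin^2\delta.$$

The last step uses $\sin m\delta\,\sin(m-2)\delta=\sin^2(m-1)\delta-\sin^2\delta$. Here $c\le1/(2\cos\delta)$ and $\delta\le\pi/12$, so $c^2\le\frac12$. Therefore $\|q_i\|_2\le\cos\delta$, and $\langle x,q_i\rangle\le r\cos\delta\le X'$.

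The first gate is

$$E=\max_{i\text{ odd}}\langle x,q_i\rangle=\lambda Y'-c\langle x,u_m\rangle,$$

which has $m$ terms. Thus $Y'=(E+c\langle x,u_m\rangle)/\lambda$ is a nonnegative combination of $E$, $X$ and $Y$. We have shown that $\max\{X,Y\}\le E\le X'$. The second gate, also with $m$ terms, is therefore

$$\max\{E,\langle x,u_2\rangle,\dots,\langle x,u_{2m-2}\rangle\}=X'.\qquad\blacksquare$$

## B Proofs

### B.1 Proof of Lemma 1

Choose $d+1$ *anchor* states with affinely independent features. Assign the gates to $L$ other states $s_1,\dots,s_L$, and make every state without a gate absorbing.

An anchor $s$ has value $\theta^\top\phi(s)/(1-\beta)$. The vectors $\phi(s)/(1-\beta)$ over the anchors are the vertices of a full-dimensional simplex Σ. So each $x\in\Sigma$ defines a lottery over anchors whose expected value is $x^\top\theta$ for every θ. Fix $y$ in the interior of Σ.

Suppose inductively that $V_\theta^*(s_i)=z_i^\top\theta+\kappa_ig_i(\theta)$ with $\kappa_i>0$ for all $i<j$. For $\xi>0$, put

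$$w_{ai}=\frac{\xi c_{jai}}{\kappa_i},\qquad w_a=\sum_{i<j}w_{ai},\qquad x_a=\frac{y+\xi b_{ja}-\sum_{i<j}w_{ai}z_i}{1-w_a}.$$

As $\xi\to0$, we have $w_a\to0$ and $x_a\to y$. Fix ξ small enough that $w_a<1$ and $x_a\in\Sigma$ for every $a$.

Let action $a$ at $s_j$ move to $s_i$ with probability $w_{ai}$, and otherwise play the lottery $x_a$. The expected optimal value of the next state is

$$y^\top\theta+\xi\Big(b_{ja}^\top\theta+\sum_{i<j}c_{jai}g_i(\theta)\Big).$$

Maximizing over $a$ gives $V^*_\theta(s_j)=(\phi(s_j)+\beta y)^\top\theta+\beta\xi\,g_j(\theta)$, which completes the induction. Take $s_L$ as the initial state. ∎

### B.2 Proof of Proposition 1

Any $X,Y\ge0$ form a pair of radius $r=\sqrt{X^2+Y^2}$ and aperture $\pi/2$. After $j$ applications of Lemma 2, the aperture is $w=\frac\pi2(2m)^{-j}$. The resulting pair $(X_j,Y_j)$ satisfies

$$\frac{X_j+Y_j}{2\cos(w/2)}=r\cos(t-w/2)\in[\,r\cos(w/2),\ r\,].$$

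Call this a *merge* of $X$ and $Y$. It costs $2j$ gates, since nonnegative combinations can be substituted into later gates.

Begin with the $d$ gates $|\theta_i|=\max\{\theta_i,-\theta_i\}$. In round $\ell=1,2,\dots$, merge the current quantities in pairs using $j=k+\ell-1$ folds, carrying over any unpaired quantity. When one quantity remains, output it as $g$ through one last gate. It is even because it depends only on the $|\theta_i|$.

*Size.* There are $d-1$ merges. The number performed after round ℓ is $\lceil d/2^\ell\rceil-1\le(d-1)/2^\ell$. Summing over $\ell\ge1$, the total number of folds is at most $(d-1)k+(d-1)$. This gives the stated gate count.

*Accuracy.* Put $\sigma=(2m)^{-k}\le\frac14$ and $\alpha_\ell=\frac\pi4\sigma(2m)^{-(\ell-1)}$. By induction on the rounds,

$$\|\theta\|_2\prod_\ell\cos\alpha_\ell\le g(\theta)\le\|\theta\|_2.$$

Finally,

$$\prod_\ell\cos^2\alpha_\ell\ge1-\sum_\ell\alpha_\ell^2\ge1-\frac{\pi^2}{15}\sigma^2\ge1-\frac23\sigma^2\ge\frac1{1+\sigma^2}.\qquad\blacksquare$$

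### B.3 Proof of Theorem 1

Apply Lemma 1 to the circuit of Proposition 1. This uses at most $2(d-1)(k+1)+2d+2=2(d-1)(k+2)+4$ states.

Since $g$ is even, $\|\theta\|_D=2\kappa g(\theta)$. Write $|\theta|=2\kappa\|\theta\|_2$ and $\sigma=(2m)^{-k}$. Then

$$\|\theta\|_D\le|\theta|\le\sqrt{1+\sigma^2}\,\|\theta\|_D,$$

so $M$ is nondegenerate.

Let $u,v$ have unit span, and suppose $\mathrm{Reg}_u(\mu)+\mathrm{Reg}_v(\mu)\le2\varepsilon$. Since $V_u(\mu)+V_v(\mu)\le h(u+v)$,

$$2\varepsilon\ge h(u)+h(v)-h(u+v)=\tfrac12\big(2-\|u+v\|_D\big).$$

Hence $|u+v|\ge2(1-2\varepsilon)\ge0$. By the parallelogram law,

$$\|u-v\|_D^2\le|u-v|^2=2|u|^2+2|v|^2-|u+v|^2\le4(1+\sigma^2)-4(1-2\varepsilon)^2=4\sigma^2+16\varepsilon(1-\varepsilon).\qquad\blacksquare$$

### B.4 Proof of Corollary 1

John's [1948] theorem, applied modulo the null space of $\|\cdot\|'$, gives a linear map $T:\mathbb R^d\to\mathbb R^d$ with

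$$\|T\theta\|_2\le\|\theta\|'\le\sqrt d\,\|T\theta\|_2.$$

Apply Lemma 1 to the circuit $g(T\theta)$, which differs from $g$ only in its first $d$ gates.

Scale $u$ and $v$ so that $g(Tu)=g(Tv)=1$. A common optimal policy gives $h(u+v)=h(u)+h(v)$, so $\|T(u+v)\|_2\ge g(T(u+v))=2$. The parallelogram law then gives $\|T(u-v)\|_2\le2\sigma$, with $\sigma=(2m)^{-k}$.

Thus $\|u-v\|'\le2\sqrt d\,\sigma$, while $\|u\|'\ge1$. The normalized vectors are at distance at most $2\|u-v\|'/\|u\|'\le4\sqrt d\,\sigma$. ∎

### B.5 Proof of Proposition 2

(a) Both $u_i$ and $\hat\theta_i^\circ$ lie in $F^\circ(\pi_i)$, so their distances to $\bar\theta$ differ by at most η. The same holds for the τ-th order statistics. Hence $R_{\rm or}\le R\le R_{\rm or}+2\eta$. The radius $R_{\rm or}$ is valid by the split-conformal rank argument, so $R$ is valid too.

(b) Choose π and $u,v\in F^\circ(\pi)$ at distance $\eta(M)$, and take $\bar\theta=u$. Consider two populations in which everyone plays π. In the first, everyone has reward $u$. In the second, everyone has reward $v$.

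The data are identical, so $R$ has the same law in both. Validity for the second population gives $\Pr[R\ge\eta(M)]\ge\gamma$. In the first population, $R_{\rm or}=0$. ∎

### B.6 Proof of Theorem 2

**Covering.** We first show that

$$\text{if }J\text{ Bellman cones cover }\mathbb R^d,\text{ then }\eta(M)\ge\tfrac14J^{-1/p}.\tag{1}$$

If $\eta(M)\ge\frac12$, there is nothing to prove. Otherwise take any $\eta\in(\eta(M),\frac12]$, and let $B$ be the unit ball of the norm.

For $u\in F^\circ(\pi)$, the set $K(\pi)\cap B$ lies within distance η of the segment $[0,u]$. It is therefore covered by $\lceil1/(2\eta)\rceil\le1/\eta$ balls of radius $2\eta$. Its share of the volume of $B$ is at most $(2\eta)^d/\eta\le(4\eta)^p$. Thus $J(4\eta)^p\ge1$, and letting $\eta\downarrow\eta(M)$ proves (1).

**Part (a).** Take $J=m^n$ in (1).

**Part (b).** The space $\mathbb R^d$ is the union of the cones over the $d+1$ facets of a simplex with the origin in its interior. Fix one facet Δ, which is a $p$-dimensional simplex. We bound the number of policies needed to cover it.

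*A polyhedron in general position.* Add constants $b(s,a)$ to the rewards, and define

$$Q=\big\{(\theta,V)\in\Delta\times\mathbb R^S:\ V(s)\ge\phi(s,a)^\top\theta+b(s,a)+\beta P(s,a,\cdot)V\ \ \forall s,a\big\}.$$

It lies in an affine space of dimension $L=n+p$. Its constraints are the $nm$ Bellman inequalities and the $d$ inequalities defining Δ.

For $b$ outside finitely many hyperplanes, no $L+1$ constraints are tight at one point. Indeed, the linear parts of any $L+1$ constraints are dependent. If the dependency involves a Bellman inequality, simultaneous tightness imposes a nontrivial affine equation on $b$. Otherwise it involves all $d$ inequalities of Δ, which are never tight together. Fix such a generic $b$.

*From policies to vertices.* Suppose π is optimal for some $\theta\in\Delta$ under the perturbed rewards. The face of $Q$ on which the $n$ constraints of π are tight is nonempty. It is bounded, because on it $V$ is the value of π, an affine function of θ. So it contains a vertex.

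The set $T$ of tight constraints at that vertex has exactly $L$ elements, with independent linear parts, and includes a Bellman inequality for every state. Call vertices with this last property *relevant*. If state $s$ contributes $1+e_s$ constraints to $T$, then $\sum_se_s\le p$. Hence each relevant vertex accounts for at most $\prod_s(1+e_s)\le2^p$ policies.

*Counting vertices.* We use Seidel's argument. Let $f_i\ge0$ be the slack functions, and fix a linear functional $c$ that takes distinct values at the vertices of $Q$. At a relevant vertex $x$, write

$$c(\cdot)-c(x)=\sum_{i\in T}\lambda_if_i(\cdot),\qquad T^+=\{i\in T:\lambda_i>0\},\qquad T^-=T\setminus T^+.$$

On the face where $T^+$ is tight, $x$ is the unique vertex maximizing $c$. On the face where $T^-$ is tight, it is the unique vertex minimizing $c$. So either set, together with its sign, determines $x$. One of the two sets has at most $L/2$ elements.

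Such a set is specified by four choices:

- its constraints from Δ, in at most $2^d$ ways;
- the states it involves, in at most $2^n$ ways;
- the number of constraints beyond the first at each state, in at most $\binom{n+p}{p}$ ways, since these numbers sum to at most $p$;
- its actions, in at most $m^{L/2}$ ways.

Including the sign and the factor $2^p$, at most $4^d2^n\binom{n+p}pm^{L/2}$ policies cover Δ.

*Removing the perturbation.* Let $b\to0$ through generic values, and pass to a subsequence along which the covering family is constant. For each $\theta\in\Delta$, some member of the family is optimal infinitely often. By continuity it is optimal at $b=0$.

We may therefore apply (1) with

$$J=(d+1)\,4^d\,2^n\binom{n+p}{p}m^{(n+p)/2}.$$

Now $(d+1)^{1/p}\le3$, $4^{d/p}\le16$, and $\binom{n+p}p^{1/p}\le e(1+n/p)$. So

$$J^{1/p}\le48e\,\sqrt m\,(1+n/p)\,(4m)^{n/(2p)}.$$

Since $192e<522$, part (b) follows.

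**Part (c).** Suppose $\mathbb R^d$ has been divided into closed convex cones, on each of which the optimal values at $S_0,\dots,S_{j-1}$ are linear in θ. Within one such cone, the action comparisons at $S_j$ are decided by at most $q_j=|S_j|\binom m2$ hyperplanes through the origin. These create at most

$$2\sum_{i\le p}\binom{q_j}{i}\le2\binom{q_j+p}{p}\le\big(2e(1+q_j/p)\big)^p$$

full-dimensional pieces. On the closure of each piece, one choice of actions at $S_j$ is optimal, and the values at $S_j$ are linear.

After $H$ stages, each piece lies in a Bellman cone. Thus (1) applies with $J^{1/p}\le\prod_{j=1}^H2e(1+q_j/p)$. The inequality of arithmetic and geometric means gives the claim. ∎

### B.7 Proof of Corollary 2

(a) The lower bounds are Theorem 2(a). For the upper bound on $n^*$, use Theorem 1 with $k=\lceil\log_4(2/\eta)\rceil\le\frac12\log_2\frac1\eta+\frac32$, and note that $4\le4(d-1)$.

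For a given $n\ge6d-2$, take $k=\lfloor(n-4)/(2(d-1))\rfloor-2$. Then $k\ge1$ and $k\ge n/(2(d-1))-5$. Hence $2\cdot4^{-k}\le2^{11}\cdot2^{-n/(d-1)}$.

(b) Theorem 1 gives

$$n^*(\eta)\le\frac{2(d-1)\log_2(2/\eta)}{\log_2(2m)}+O(d),$$

which yields the left inequality. Theorem 2(b) gives

$$\log_2\tfrac1\eta\le\frac{n^*}{d-1}\Big(\tfrac12\log_2m+1\Big)+\log_2\Big(1+\frac{n^*}{d-1}\Big)+\log_2\big(522\sqrt m\big).$$

Since $n^*\to\infty$ as $\eta\to0$, the right inequality follows. ∎

### B.8 Proof of Theorem 3

Nordlander's [1960] theorem states the following. In a real normed space of dimension at least two, for $t\in[0,2]$,

$$\inf\Big\{1-\tfrac12\|u+v\|:\ \|u\|=\|v\|=1,\ \|u-v\|\ge t\Big\}\le1-\sqrt{1-t^2/4}.$$

In finite dimension the infimum is attained. Take $t=4\sqrt{\varepsilon(1-\varepsilon)}$, so that $\sqrt{1-t^2/4}=1-2\varepsilon$. We obtain unit-span $u,v$ with $\|u-v\|_D\ge t$ and $\|u+v\|_D\ge2-4\varepsilon$.

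Put $G(u,v)=h(u)+h(v)-h(u+v)$. Then

$$G(u,v)+G(-u,-v)=2-\|u+v\|_D\le4\varepsilon.$$

After replacing $(u,v)$ by $(-u,-v)$ if necessary, $G(u,v)\le2\varepsilon$. Let μ be the occupancy measure of a deterministic policy optimal for $u+v$. Then $\mathrm{Reg}_u(\mu)+\mathrm{Reg}_v(\mu)=G(u,v)\le2\varepsilon$, so $\eta_\varepsilon(M)\ge t$. ∎
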